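# Ordered Range and Rectangle Queries over Groups: Tight Fibonacci Exponents in the Region Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal range searching is well understood when the weights commute. Augmented maps require only associativity, so a two-level map also defines an *ordered* query: multiply the weights of the points in a rectangle, in order of $y$-coordinate. We determine the cost of this query for every group of weights, up to polylogarithmic factors, in the *region model*. In this model a structure stores products over orthogonal regions of constant complexity, chosen independently of the weights. A query may compute anything from the values it reads.

For $n$ points in the plane and space $n\le S\le n^2$, the cost is $(n^2/S)^{1-1/F_{c+1}}$ if the group is nilpotent of class $c$, where $F_j$ is the $j$-th Fibonacci number. It is $n^2/S$ if the group is not nilpotent. With near-linear space, the possible exponents are therefore $0,\frac12,\frac23,\frac45,\frac78,\dots$ and $1$. The same bounds hold for rectangle stabbing. With near-linear space they extend to every fixed dimension, using Fibonacci numbers of higher order. The upper bounds are deterministic RAM structures with unit-cost group operations, and their queries have polylogarithmic depth.

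We also consider structures that store ordered products over arbitrary subsets, with arbitrary integer exponents, and answer queries by fixed group words. For every group with a finite nonabelian subquotient, such a structure must read $\Omega(n/\sqrt S)$ values.

## 1 Introduction

Range, segment and rectangle queries ask for a summary of the objects that a query selects. A range query selects the points in a rectangle, a segment query selects the segments that cross a vertical segment, and a rectangle query selects the rectangles that contain a point. Sun and Blelloch [17] express all three as two-level *augmented maps* [18]. Their range query is

$$R_I.\mathrm{ARange}\big(R_M.\mathrm{ARange}(r_M,x_L,x_R),\,y_L,y_R\big).$$

The outer map selects points by $x$. The inner map combines their weights in order of $y$.

This expression makes sense for any monoid of weights, but the two fast evaluations in [17] need more. The range tree adds up answers from $O(\log n)$ slabs whose points interleave in $y$, which needs commutativity. The sweepline algorithm subtracts one prefix from another, which also needs inverses. This suffices for the sums and counts considered there. It leaves open how far the framework reaches.

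Many summaries depend on order. The number of occurrences of a fixed pattern of length $c$ as a subsequence is an entry of a product of $(c+1)\times(c+1)$ unitriangular matrices. These matrices form a nilpotent group of class $c$. The case $c=2$ includes the Mann–Whitney rank statistic. Linear recurrences and polynomial fingerprints are products of affine maps, and the invertible real affine maps form a group that is not nilpotent.

In this paper we show that, for groups, the nilpotency class alone determines the exponent of the query cost in the region model. This model, defined in Section 3, covers the augmented values stored by range trees, segment trees and prefix structures. In the plane, with space $S$ and up to polylogarithmic factors, the cost is

$$Q=\begin{cases}(n^2/S)^{1-1/F_{c+1}}&\text{if the group is nilpotent of class }c,\\[2pt] n^2/S&\text{if the group is not nilpotent.}\end{cases}$$

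The group may be finite or infinite. Table 1 lists the exponents.

| Nilpotency class | 1 | 2 | 3 | 4 | 5 | 6 | not nilpotent |
|---|---|---|---|---|---|---|---|
| **2D segment** | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| **2D range, 2D rectangle** | 0 | 1/2 | 2/3 | 4/5 | 7/8 | 12/13 | 1 |
| **3D range** | 0 | 1/2 | 3/4 | 7/8 | 14/15 | 28/29 | 1 |

**Table 1: Query exponents with near-linear space.** An entry $\theta$ means cost $n^\theta$ up to polylogarithmic factors. Each entry is attained on a RAM and is optimal in the region model. The zeros follow from known structures.

The upper bound (Theorem 1) gives every nilpotent group polynomially sublinear queries in near-linear space. The lower bound (Theorem 2) shows that already for permutations of three elements, a region structure of near-linear size is essentially no faster than a scan of the input.

The polynomial cost does not come only from restricting the stored sets to regions. Theorem 3 allows ordered products over arbitrary subsets, combined by multiplication and inversion. It proves $SQ^2=\Omega(n^2)$ for every group with a finite nonabelian subquotient, which is tight for class 2 up to polylogarithmic factors. Both lower bounds are unconditional within their models. Neither is a cell-probe bound.

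The Fibonacci numbers have a simple source. A planar query has two free sides. Resolving one side to $M_j$ positions and the other to $M_{j-1}$ positions takes a table of $M_jM_{j-1}$ entries. A run of $M_{j+1}$ points can pay for that table when $M_{j+1}\ge M_jM_{j-1}$. The nilpotency class limits how often this situation can be nested.

## 2 Related Work

For commutative weights, range trees [4] give near-linear space and polylogarithmic queries. Lower bounds have been studied in the semigroup model [1, 6] and the abelian group model [10, 13]. Noncommutative range products have been studied in one dimension, both statically [3] and dynamically [2, 9]. There a balanced tree handles any monoid in logarithmic time. Persistence [16] extends this to the prefix structures of [17].

For two free sides, the only general method we know of cuts the sequence into chunks and tabulates each chunk. It gives $SQ\approx n^2$. This is folklore, and an offline form appears in the programming contest problem *Set Merging* (Codeforces 1375H). We record it as Proposition 1. For class 2 our structure amounts to the familiar heavy/light method for set intersection [7]. Related pair-counting range problems are studied in [8]. We know of no earlier improvement over tabulation for class 3 or higher, and of no earlier unconditional polynomial lower bound for these queries.

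We use two classical algebraic ideas. Lemma 3 is the argument behind the Hall–Petresco formula [14]. Raymond, Tesson and Thérien [15] related nilpotency class to the multiparty communication complexity of an interleaved product, in a similar spirit. Our first lower bound uses commutators as AND gates, following Barrington [5].

## 3 Preliminaries

**Ordered Queries.** The input is a sequence of $n$ *items*. Item $i$ has a weight $w_i$ and a box $D_i\subseteq\mathbb R^k$, which is a product of closed, possibly unbounded, intervals. For a set $X$ of indices, $\pi(X)$ is the product of the weights in $X$ in increasing order of index. A query is a point $q\in\mathbb R^k$ together with an index interval $Y$. Its answer is

$$\pi(\{i\in Y: q\in D_i\}).$$

Segment queries have $k=1$. Planar range and rectangle queries have $k=2$. Range queries in $\mathbb R^d$ have $k=2d-2$. Section 7 gives the translations.

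**Notation.** The Fibonacci numbers of order $k$ are $F_j=0$ for $j\le0$, $F_1=1$, and

$$F_{j+1}=F_j+F_{j-1}+\dots+F_{j-k+1}\qquad(j\ge1).$$

We treat $k$ and the group as fixed. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$ that may depend on both. For upper bounds we pad $n$ to a power of two, and a *block* is a dyadic interval of indices.

**Groups.** Let $[a,b]=a^{-1}b^{-1}ab$ and $[g_1,\dots,g_j]=[[g_1,\dots,g_{j-1}],g_j]$. These $j$-fold commutators generate the $j$-th term $\gamma_j(G)$ of the lower central series. A group is *nilpotent of class $c$* if $\gamma_{c+1}(G)=1\ne\gamma_c(G)$. If it is not nilpotent, then $\gamma_j(G)\neq1$ for all $j$.

We use Magnus's theorem [11, Chapter 5]. Substitute $1+\xi_i$ for the $i$-th generator of a free group, where the $\xi_i$ are noncommuting variables, and expand as an integer power series. Then an element lies in $\gamma_j$ if and only if its expansion has no nonconstant monomial of degree less than $j$.

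**Cost Model.** Upper bounds are for a RAM in which a weight takes constant space, and multiplication and inversion take constant time. Parallel costs are given as work and depth.

**The Region Model.** A *test* compares one attribute of an item with a constant, using $<$ or $\le$. An attribute is the item's index or an endpoint of its box. A *$t$-region* is the set of items that satisfy some Boolean combination of at most $t$ tests. We treat $t$ as a constant.

Given the boxes, a structure chooses $S$ such regions, without seeing the weights. It stores $\pi(R)$ for each chosen region $R$. The deterministic query algorithm knows the boxes and the regions. It reads stored values adaptively and has unlimited computation for free. Its cost $Q$ is the largest number of values read, over all queries and weights. A single item is a 2-region, so the input weights can be among the stored values.

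Every augmented value in an inner map of [17] is the product over such a region.

## 4 Ordered Queries Using Heavy Sets of Cells

Throughout this section, $\sigma\in[1,n]$ is a parameter that controls space. We begin with the folklore bound.

**Proposition 1.** *For any monoid, ordered queries can be answered in $\tilde O(n/\sigma)$ time using $\tilde O(n\sigma^{k-1})$ space. All stored products are over $(2k+2)$-regions.*

*Proof.* Take each block $B$ of size at most $\sigma$. The endpoints of its boxes divide $\mathbb R^k$ into a grid of $O(|B|^k)$ pieces, and all points of one piece select the same items of $B$. Store the product for each piece. A query splits $Y$ into $O(n/\sigma+\log n)$ such blocks, locates $q$ in each grid, and multiplies the results in order. ∎

We now improve this for nilpotent groups. The selected items are split into polylogarithmically many canonical sets. We show how to interleave any $c$ of these sets quickly, in any monoid. We then show that in class $c$ these interleavings determine the answer.

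### 4.1 The Data Structure

**Cells.** Build a segment tree over the box endpoints in each coordinate. Its leaves are the endpoints and the open intervals between and beyond them. Each side of a box is the disjoint union of the $O(\log n)$ maximal nodes that it contains.

A *cell* $v=v_1\times\dots\times v_k$ is a product of nodes, one from each tree. Let $X_v$ be the set of items $i$ such that, for every $h$, the node $v_h$ is maximal in the $h$-th side of $D_i$. We store each nonempty $X_v$ as a sorted array. For a set $T$ of cells, let $X_T=\bigcup_{v\in T}X_v$. Call $T$ *compatible* if its cells have a common point. We use three facts.

1. Each item belongs to $O(\log^k n)$ sets $X_v$.
2. A point $q$ lies in $O(\log^kn)$ cells, and their sets $X_v$ partition $\{i:q\in D_i\}$.
3. A compatible set has a subset of at most $k$ cells with the same intersection. To obtain it, take for each coordinate a cell whose node is deepest.

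**Heavy Pairs.** Let $B$ be a block, and let $T$ be a compatible set of $j$ cells, where $1\le j\le c$. Put $L=\lceil|B|/\sigma\rceil$ and $r=\min(j,k)$. Let $n_1\le\dots\le n_j$ be the *sizes* $|B\cap X_v|$ of the cells $v\in T$. The pair $(B,T)$ is *heavy* if

$$n_1n_2\cdots n_r\ \ge\ L^{r-1}.$$

We store $\pi(B\cap X_T)$ for every heavy pair, in a sorted table.

**Lemma 1.** *There are $\tilde O(n\sigma^{k-1})$ heavy pairs.*

*Proof.* Fix $B$ and $j$. By Fact 3, each heavy $T$ has a subset $T'$ of exactly $r$ cells with the same intersection. The sizes in $T'$ are positive, and their product is at least $n_1\cdots n_r\ge L^{r-1}$.

By Fact 1, $\tilde O(|B|/2^a)$ cells have size in $[2^a,2^{a+1})$. Summing over the $O(\log^r n)$ choices of size classes, the number of possible sets $T'$ is

$$\tilde O\big(|B|^r/L^{r-1}\big)=\tilde O\big(|B|\,\sigma^{k-1}\big).$$

Every other cell of $T$ contains the intersection of $T'$. By Fact 2, there are $\tilde O(1)$ ways to choose these cells. Finally, the block sizes sum to $O(n\log n)$. ∎

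### 4.2 Interleaving a Few Cells

Algorithm 1 computes $\pi(B\cap X_T)$ for a compatible set $T$ of at most $c$ cells.

> **Algorithm 1:** $\mathrm{Eval}(B,T)$
>
> 1. If $T$ is empty, return $1$. If $(B,T)$ is heavy, return its stored value.
> 2. Choose $v\in T$ of smallest size, and list the items of $B\cap X_v$.
> 3. These items split the rest of $B$ into at most $n_1+1$ intervals. Split each interval into $O(\log n)$ blocks, giving $B_1,\dots,B_K$ in all.
> 4. Compute $\mathrm{Eval}(B_s,T\setminus\{v\})$ for all $s$ in parallel.
> 5. Multiply these results and the listed weights in index order.

Correctness follows by induction on $|T|$.

**Lemma 2.** *Algorithm 1 takes $\tilde O(L^{1-1/F_{c+1}})$ time.*

*Proof.* Let $\varepsilon=1/F_{c+1}$. We bound the cost by a weighted geometric mean whose weights change with the recursion depth $p$.

**The weights.** Define $b_{p,i}$ for $0\le i\le k$ as follows. Set $b_{0,0}=1$ and $b_{0,i}=0$ for $i\ge1$, and let

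$$b_{p+1,i}=b_{p,0}+b_{p,i+1}\quad(0\le i<k),\qquad b_{p+1,k}=0.\tag{1}$$

Unrolling (1) gives $b_{p,0}=F_{p+1}$. For $1\le r\le k$, it also gives $\sum_{i\le r}b_{p,i}\le\sum_{i\le r-1}b_{p+1,i}$. Applying this $r$ times,

$$\sum_{i=0}^r b_{p,i}\ \le\ b_{p+r,0}\ \le\ F_{c+1}\qquad\text{whenever }p+r\le c.\tag{2}$$

**The potential.** Consider a call with $j=|T|\le c-p$. Define the *clipped sizes* $u_i=\min(L,\max(1,n_i))$ for $1\le i\le j$. Put $u_0=1$, and $u_i=L$ for $i>j$. Let

$$\Phi_p(B,T)=L\prod_{i=0}^k(u_i/L)^{\varepsilon b_{p,i}}.$$

By (2), this is a weighted geometric mean of $u_0,\dots,u_r$ and $L$, where $r=\min(j,k)$. The number $u_i$ has weight $\varepsilon b_{p,i}$, and $L$ has the remaining nonnegative weight. In particular $\Phi_p\ge1$.

We claim that the call takes at most $(C\log n)^{c-p+1}\Phi_p(B,T)$ time, for a constant $C$. Since $\Phi_0=L^{1-\varepsilon}$, this proves the lemma. We use induction on $c-p$. Step 1 takes $O(\log n)$ time by binary search, so the claim holds for calls that stop there.

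**A call that continues.** Here $j\ge1$ and $n_1\cdots n_r<L^{r-1}$. Hence $n_1<L$, so $n_1\le u_1$ and $K=O(u_1\log n)$. We also have

$$\prod_{i=1}^k(u_i/L)\le 1/L.\tag{3}$$

If $n_1\ge1$, this follows from $u_i\le n_i$ for $1\le i\le r$. If $n_1=0$, it follows from $u_1=1$ and $u_i\le L$.

Let $L^{(s)}$ and $u_i^{(s)}$ be the parameters of the $s$-th recursive call. Then $\sum_sL^{(s)}\le L+K$. If a cell has clipped size $u$ in $B$, its clipped sizes in the blocks $B_s$ sum to at most $u+K$.

For $1\le i<j$, the number $u_i^{(s)}$ is at most the sum of the clipped sizes in $B_s$ of any $i$ of the remaining cells. Choose the cells that had ranks $2,\dots,i+1$ in $B$. Together with $\sum_s u^{(s)}_0=K$, this gives

$$\sum_sL^{(s)}=O(L\log n),\qquad \sum_su_i^{(s)}=O(u_{i+1}\log n)\quad(0\le i<j).$$

By Hölder's inequality, a sum of geometric means with common weights is at most the geometric mean of the sums. Therefore

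$$\sum_s\Phi_{p+1}(B_s,T\setminus\{v\})=O(\Psi\log n),\qquad\text{where }\ \Psi=L\prod_{i=1}^k(u_i/L)^{\varepsilon b_{p+1,i-1}}.$$

By (1) and (3),

$$\Psi=L\Big(\prod_{i=1}^k u_i/L\Big)^{\varepsilon b_{p,0}}\prod_{i=1}^k(u_i/L)^{\varepsilon b_{p,i}}\ \le\ \Phi_p(B,T).$$

Moreover $\Psi\ge u_1$, because $\Psi$ is a geometric mean of numbers that are at least $u_1$. So the $O(u_1\log n)$ time spent outside the recursive calls is also $O(\Phi_p\log n)$. This completes the induction. ∎

### 4.3 Answering Queries

Nilpotency is used only in the next lemma.

**Lemma 3.** *Let $G$ be nilpotent of class $c$, and let $Z_1,\dots,Z_m$ be disjoint sets of items. For $T\subseteq[m]$ let $f(T)=\pi(\bigcup_{a\in T}Z_a)$. Then $f([m])$ is a product of $O(m^c)$ factors $f(T)^{\pm1}$ with $|T|\le c$. The formula depends only on $m$ and $c$.*

*Proof.* First treat the weights as generators of a free group. Order the nonempty subsets of $[m]$ by size, breaking ties in a fixed way. Define $g_T$ recursively by

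$$f(T)=\prod_{\emptyset\ne U\subseteq T}g_U,\tag{4}$$

where the factors appear in that order. The last factor is $g_T$.

Let $\delta_a$ be the homomorphism that replaces the generators in $Z_a$ by $1$. We claim that $\delta_a(g_T)=1$ for $a\in T$. The map $\delta_a$ fixes $g_U$ when $a\notin U$. By induction, it sends $g_U$ to $1$ when $a\in U\subsetneq T$. Applying it to (4) gives $f(T\setminus\{a\})=f(T\setminus\{a\})\,\delta_a(g_T)$, which proves the claim.

Thus every nonconstant monomial in the Magnus expansion of $g_T$ contains a variable from each $Z_a$ with $a\in T$. It follows that $g_T\in\gamma_{|T|}$. In $G$ we therefore have $g_T=1$ whenever $|T|>c$.

Now take $T=[m]$ in (4) and drop these factors. Each remaining $g_U$ is a word of constant length in the values $f(U')$ with $U'\subseteq U$. ∎

**Theorem 1.** *Let $G$ be nilpotent of class $c$, and let $1\le\sigma\le n$. There is a structure of size $S=\tilde O(n\sigma^{k-1})$ that answers ordered queries in*

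$$\tilde O\big((n/\sigma)^{1-1/F_{c+1}}\big)$$

*work and polylogarithmic depth. All stored products are over $(4kc+2)$-regions. The structure can be built in $\tilde O(nS)$ work and polylogarithmic depth.*

*Proof.* Split $Y$ into $O(\log n)$ blocks. For each block $B$, apply Lemma 3 to the sets $B\cap X_v$, where $v$ ranges over the cells that contain $q$. This requires $\tilde O(1)$ calls to Algorithm 1. Multiply the results for the blocks in order.

Lemmas 1 and 2 bound the space and work. The recursion has depth at most $c$, and each product can be taken by a balanced reduction. So the depth is polylogarithmic.

An item lies in $X_v$ if each side of its box contains $v_h$ but not the parent of $v_h$. This takes $4k$ tests, and membership in $B$ takes two more.

For the construction, enumerate the candidate pairs as in the proof of Lemma 1. Compute the value of each heavy pair by an independent reduction over its block. ∎

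## 5 A Matching Lower Bound in the Region Model

Let $k\ge2$ and $c\geq2$, and fix elements with $[g_1,\dots,g_c]\ne1$. We build an input that evaluates a tree of commutators. Changing any one leaf will change the answer. A stored region will notice the change only if it separates items near that leaf, or if it agrees with the query at many resolutions.

### 5.1 The Construction

**Parameters.** Take positive integers $\tau$ and $m_1,\dots,m_{c+1}$, and put $m_i=1$ for $i\le0$. We require that $m_j$ divide $m_{j+1}$, and that

$$m_{j+1}\le m_jm_{j-1}\cdots m_{j-k+1}\qquad(1\le j\le c).\tag{5}$$

Let $M_j=\tau m_j$ and $N=M_{c+1}$. Let $h(j)\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$.

**Slots.** A *slot of level $j$* consists of $M_j+1$ consecutive items, at positions $e=0,\dots,M_j$. The item at position $e$ has the box

$$\{q: q_{h(j)}\ge e/M_j\}.$$

The only property of tests that we need is the following.

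> **(P)** A test on an attribute other than the index has the same outcomes in all slots of one level. Along a slot, its outcome changes at most once.

**The Word.** Take a rooted tree with its leaves at level $1$ and its root at level $c+1$. Each node of level $j+1$ has $M_{j+1}/M_j$ children, so level $j$ has $N/M_j$ nodes. Give each node $v$ other than the root a variable $z_v$.

For a leaf, let $W_v=z_v$. For an internal node, let $P_v$ be the concatenation of the words of its children, and set

$$W_v=P_v^{-1}z_v^{-1}P_vz_v\quad(v\text{ not the root}),\qquad W_{\rm root}=P_{\rm root}.$$

Expand $W_{\rm root}$ without cancelling anything. Replace each occurrence of $z_v^{\pm1}$ by a slot of the level of $v$. Each variable occurs at most $2^c$ times, so there are at most $c2^{c+1}N$ items. If more items are needed, append items of weight $1$.

A *copy* of $v$ is the index interval that comes from one occurrence of $W_v^{\pm1}$ in this expansion. The copies of the nodes of one level are pairwise disjoint. Each copy of a node lies inside a copy of its parent.

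**The Weights.** Let $q\in[0,1)^k$, and let $\zeta$ assign a group element to each variable. Put $e_j=\lfloor q_{h(j)}M_j\rfloor$. In a slot of level $j$ that stands for $z_v^{s}$, where $s=\pm1$, assign

- the weight $\zeta(v)^s$ to position $e_j$,
- the weight $\zeta(v)^{-s}$ to position $e_j+1$,
- the weight $1$ to every other position.

The point $q$ selects positions $0,\dots,e_j$. So the answer to $q$, with $Y$ the whole sequence, is $W_{\rm root}(\zeta)$. The weights may depend on $q$, because the structure must work for all weights.

Let $\zeta_0$ assign $1$ to the leaves, and $g_j$ to the nodes of level $j$ for $2\le j\le c$. For a leaf $x$, let $\zeta_x$ be the same except that $\zeta_x(x)=g_1$. Then

$$W_{\rm root}(\zeta_0)=1,\qquad W_{\rm root}(\zeta_x)=[g_1,\dots,g_c]\ne1.\tag{6}$$

### 5.2 The Analysis

A region $R$ *cuts* a node if one of its index tests is not constant on some copy of that node. By convention every region cuts the root. A $t$-region cuts at most $t$ nodes of each level. If it cuts a node, it cuts all the ancestors of that node.

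The region $R$ *sees* level $j$ at $q$ if one of its other tests distinguishes positions $e_j$ and $e_j+1$ in the slots of level $j$. Below, a leaf counts as its own ancestor.

**Lemma 4.** *Fix $q$ and a leaf $x$, and suppose that $\pi(R)$ differs under $\zeta_0$ and $\zeta_x$. If $R$ does not cut the level-$j$ ancestor of $x$, then $R$ sees all of the levels $1,\dots,j$.*

*Proof.* Suppose that $R$ does not see some level $i\le j$. Let $v$ be the level-$i$ ancestor of $x$. The region does not cut $v$, so all its index tests are constant on each copy of $v$.

Fix one copy. By (P), $R$ selects the same positions in all slots of one level within this copy. For a level $a\le i$, let $\eta_a$ be the indicator that position $e_a$ is selected, minus the indicator that position $e_a+1$ is selected. A slot of level $a$ that stands for $z_u^s$ then contributes $\zeta(u)^{s\eta_a}$.

So the copy contributes $W_v^{\pm1}$, evaluated with each variable $z_u$ of level $a$ set to $\zeta(u)^{\eta_a}$. Since $R$ does not see level $i$, we have $\eta_i=0$. Thus $z_v$ is set to $1$, and $W_v$ evaluates to $1$ for every $\zeta$.

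The two weight assignments agree outside the copies of $v$. Hence $\pi(R)$ is the same under both, a contradiction. ∎

**Lemma 5.** *Let $2\le\ell\le\min(c,k)$. If a structure for these boxes stores*

$$S\le \frac{N\tau^{\ell-1}}{2c\,t^{k+1}}$$

*$t$-regions, then its query cost satisfies $Q\ge N/(2tM_\ell)$.*

*Proof.* Call a leaf $x$ *exposed* at $q$ if, for some $j\in[\ell,c]$, a stored region cuts the level-$(j+1)$ ancestor of $x$ and sees levels $1,\dots,j$.

Choose $q\in[0,1)^k$ and $x$ uniformly and independently. Fix a region and a level $j$, and put $r=\min(j,k)$, so that $r\geq\ell$. The region cuts the level-$(j+1)$ ancestor of $x$ with probability at most $tM_{j+1}/N$. By (P), it sees level $i$ with probability at most $t/M_i$.

The levels $j-r+1,\dots,j$ use different coordinates of $q$, so these events are independent. By (5), the probability that they all occur is at most

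$$\frac{tM_{j+1}}N\prod_{i=j-r+1}^j\frac t{M_i}\ \le\ \frac{t^{k+1}}{N\tau^{r-1}}\ \le\ \frac{t^{k+1}}{N\tau^{\ell-1}}.$$

A union bound over regions and levels shows that $x$ is exposed with probability at most $1/2$. Fix a point $q$ at which at least half of the leaves are not exposed.

Run the query $q$ on the weights given by $\zeta_0$. Let $x$ be a leaf that is not exposed. By (6), the algorithm must read a region $R$ whose value differs under $\zeta_x$. Otherwise it would run identically on both inputs.

We claim that $R$ cuts the level-$\ell$ ancestor of $x$. If it does not, let $j\in[\ell,c]$ be the highest level whose ancestor it does not cut. Then $R$ cuts the ancestor at level $j+1$, and by Lemma 4 it sees levels $1,\dots,j$. So $x$ would be exposed.

All nodes of level $\ell$ have equally many leaves below them. The regions read therefore cut at least half of these $N/M_\ell$ nodes. Each region cuts at most $t$ of them. ∎

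**Theorem 2.** *Fix $k\ge2$ and $t$. For all $n$ and $S\ge n$, there are $n$ boxes on which every region structure with $S$ stored $t$-regions obeys the following bounds.*

*(a) If $G$ is nilpotent of class $c\ge2$, then $Q=\Omega\big((n^2/S)^{1-1/F_{c+1}}\big)$.*

*(b) If $G$ is not nilpotent, then $SQ^{k-1}=\tilde\Omega(n^k)$.*

*Proof.* In both parts write $n'=n/(c2^{c+1})$, and note that $Q\ge1$.

(a) Let $F=F_{c+1}$ and $\tau=\lceil 2^{F+1}c\,t^{k+1}S/n'\rceil=\Theta(S/n)$. If $\tau>n'$, then $n^2/S=O(1)$ and there is nothing to prove.

Otherwise let $m=\lfloor(n'/\tau)^{1/F}\rfloor$ and $m_j=m^{F_j}$. Then (5) holds with equality, and $n'/2^F\le N\le n'$. Lemma 5 applies with $\ell=2$ and gives

$$Q\ge m^{F-1}/(2t)=\Omega\big((n^2/S)^{1-1/F}\big).$$

(b) Nontrivial commutators of every length exist. Let $c\ge k$ be the least integer with $2^{F_{c+1}}\ge n$. Then $c=O(\log\log n)$, so $n'=\tilde\Omega(n)$.

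Let $N$ be the largest power of two that is at most $n'$. Let $\tau$ be the least power of two with $\tau^{k-1}\ge2c\,t^{k+1}S/N$. Then $\tau^{k-1}=\tilde O(S/n)$. If $\tau>N$, we already have $S=\tilde\Omega(n^k)$.

Otherwise let $m_j=\min(2^{F_j},N/\tau)$, so that $M_{c+1}=N$. Condition (5) follows from the recurrence when $m_j<N/\tau$, and from $m_{j+1}=m_j$ otherwise. Apply Lemma 5 with $\ell=k$. Since $m_k=O(1)$, it gives $Q=\Omega(N/\tau)$. Hence $SQ^{k-1}=\tilde\Omega(n^k)$. ∎

## 6 A Lower Bound for Arbitrary Stored Subsets

We now drop the restriction on the shape of the stored sets, and restrict the query to group operations instead.

**The Ordered Group Model.** A structure stores $S$ values

$$w_1^{\lambda_{s,1}}w_2^{\lambda_{s,2}}\cdots w_n^{\lambda_{s,n}}\qquad(1\le s\le S),$$

where the exponents are arbitrary integers that do not depend on the weights. Each query has a fixed group word, of any length, in at most $Q$ stored values. This word must equal the answer for all weights.

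For abelian groups this is the usual static group model, with arbitrary integer coefficients. The structures of Section 4 belong to this model as well.

A *subquotient* is a quotient of a subgroup. Every nonabelian group that is finite, nilpotent, or a group of matrices over a field has a finite nonabelian subquotient, because its finitely generated subgroups are residually finite.

**Theorem 3.** *Let $k=2$, and let $G$ have a finite nonabelian subquotient. For all $n$ and $S\geq n$, there are $n$ boxes on which every structure of size $S$ in the ordered group model has $Q=\Omega(n/\sqrt S)$.*

*Proof.* An identity between words passes to subgroups and quotients. So we may assume that $G$ is finite and nonabelian, and that all its proper subgroups are abelian. Such a group is solvable [12]. It therefore has a normal subgroup $A$ of prime index, and $A$ is abelian.

Choose $g\notin A$, and let $o$ be its order. Since $A$ and $g$ generate $G$, some $a\in A$ does not commute with $g$. We write $A$ additively, and write $g\cdot a$ for $gag^{-1}$.

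**The input.** Let $m=\lfloor\sqrt{2S\log_2|A|}\rfloor+1$ and $\rho=\lfloor n/(2m+2)\rfloor$. We may assume $\rho\ge1$, since otherwise $Q\ge1$ suffices.

The input is a sequence of $\rho$ *units*, padded to $n$ items. Each unit has a first slot followed by a second slot, both with positions $0,\dots,m$. Position $e$ has the box $\{q_1\ge e/m\}$ in a first slot, and $\{q_2\ge e/m\}$ in a second slot. For $0\le x,y<m$, the query $(x,y)$ selects positions $0,\dots,x$ in all first slots and positions $0,\dots,y$ in all second slots.

Suppose, for a contradiction, that $Q\log_2o\le\rho/2$.

**A good unit.** Fix a query, and let $I$ be the set of stored values that it uses. Item $i$ defines a vector $(\lambda_{s,i})_{s\in I}\in(\mathbb Z/o)^I$. Let $V_p$ be the subgroup generated by the vectors of the items in the first slots of units $p,\dots,\rho$. The chain

$$V_1\supseteq\dots\supseteq V_{\rho+1}=0$$

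has at most $Q\log_2o$ strict steps. Call unit $p$ *good* for the query if $V_p=V_{p+1}$. At least half of the units are good for each query. So some unit $p$ is good for at least $m^2/2$ queries. Fix this unit.

For a stored value $s$, let $\alpha_s(x')$ be its exponent at position $x'$ of the first slot of unit $p$, minus its exponent at position $x'+1$. Define $\beta_s(y')$ in the same way for the second slot. Define a table $E_s\in A^{m\times m}$ by

$$E_s(x',y')=\beta_s(y')\,\big(g^{\alpha_s(x')}\cdot a-a\big).$$

These $S$ tables do not depend on the query.

**Testing a query.** Let $p$ be good for the query $(x,y)$, and let $\kappa_s$ be the exponent sum of stored value $s$ in its word. For any $x'$ and $y'$, assign weights as follows.

- Positions $x'$ and $x'+1$ of the first slot of unit $p$ get $g$ and its inverse.
- Positions $y'$ and $y'+1$ of its second slot get $a$ and its inverse.
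- The first slots of later units get powers of $g$, chosen so that the total exponent of $g$ in each stored value in $I$ is $0$ modulo $o$. This is possible because $V_p=V_{p+1}$.
- All other items get the identity.

Each stored value $s\in I$ now equals $\beta_s(y')\,(g^{\alpha_s(x')}\cdot a)$, which lies in $A$.

If we replace $a$ by the identity, all these stored values become the identity, and so does the answer. Hence the powers of $g$ selected by the query also multiply to the identity. Comparing the word with the true answer gives

$$\sum_{s\in I}\kappa_s\,\beta_s(y')\,\big(g^{\alpha_s(x')}\cdot a\big)=\mathbf 1_{y=y'}\,\big(g^{\mathbf 1_{x=x'}}\cdot a\big).$$

If all first slots get the identity instead, we obtain $\sum_{s\in I}\kappa_s\beta_s(y')\,a=\mathbf 1_{y=y'}\,a$. Subtracting, the table $\sum_{s\in I}\kappa_sE_s$ has the nonzero entry $g\cdot a-a$ at $(x,y)$, and is zero elsewhere.

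**Counting.** The tables $E_s$ generate an abelian group of order at most $|A|^S$. This group contains at least $m^2/2$ nonzero tables with disjoint supports, so its order is at least $2^{m^2/2}$. This contradicts the choice of $m$. Therefore $Q>\rho/(2\log_2o)=\Omega(n/\sqrt S)$. ∎

## 7 Range, Segment and Rectangle Queries

It remains to translate between ordered queries and the geometric problems. In a geometric input, a test compares an index or a coordinate of an object with a constant. In both hard inputs, item $i$ has a box of the form $\{q_h\ge\theta\}$, with $0\le\theta\le1$.

**Range Queries.** Number the points of $\mathbb R^d$ by their last coordinate. The query range in that coordinate becomes $Y$. Each other coordinate $x$ contributes two parameters $(x_L,x_R)$, and a factor $(-\infty,x]\times[x,\infty)$ of the box. Thus $k=2d-2$.

Conversely, represent item $i$ of a hard input by a point whose last coordinate is $i$. Its coordinate on axis $a$ is $-1-\theta$ if $h=2a-1$, is $1+\theta$ if $h=2a$, and is $0$ otherwise. The query range on axis $a$ is $[-1-q_{2a-1},\,1+q_{2a}]$. This selects the required items. Tests on the last coordinate are index tests, and all other tests satisfy (P).

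**Segment Queries.** These have one parameter, the position of the vertical query segment. The prefix structure of [17] at that position holds the segments in vertical order. One ARange call therefore answers the query in $O(\log n)$ time for any monoid, using $O(n\log n)$ space in all.

**Rectangle Queries.** Here the boxes are the input rectangles, in any fixed order, so $k=2$. The lower bounds hold even when the rectangles are ordered by their bottom sides. Represent item $i$ by

$$[\theta,2]\times[i-n-2,\,2]\quad\text{if }h=1,\qquad [-1,2]\times[i-n-2,\,-\theta]\quad\text{if }h=2.$$

The query point is $(q_1,-q_2)$. Tests on the bottom side are index tests, and all other tests satisfy (P).

**Corollary 1.** *Let $G$ be a nontrivial group. Put $\theta_k=1-1/F_{c+1}$ if $G$ is nilpotent of class $c$, using Fibonacci numbers of order $k$. Put $\theta_k=1$ if $G$ is not nilpotent. In the region model, with $t$ a sufficiently large constant, the following hold.*

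1. *For planar range and rectangle queries and $n\le S\le n^2$, space $\tilde O(S)$ suffices for cost $\tilde O((n^2/S)^{\theta_2})$, and space $S$ forces cost $\tilde\Omega((n^2/S)^{\theta_2})$.*
2. *For range queries in a fixed dimension $d\ge2$, space $\tilde O(n)$ suffices for cost $\tilde O(n^{\theta_{2d-2}})$ and forces cost $\tilde\Omega(n^{\theta_{2d-2}})$.*

*Proof.* For the upper bounds, apply Theorem 1 or Proposition 1, with $\sigma=S/n$ in part 1 and $\sigma=1$ in part 2. The lower bounds follow from Theorem 2, and are trivial for $c=1$. ∎

## 8 Conclusion

We have determined, up to polylogarithmic factors, the cost of planar ordered range and rectangle queries over every group in the region model. Among groups, polylogarithmic queries in near-linear space are possible exactly for the abelian ones. Nilpotent groups give a hierarchy of Fibonacci exponents. For all other groups, chunk tabulation is already optimal.

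Several questions remain. In the ordered group model our bounds match only up to class 2. In higher dimensions, our bounds for nilpotent groups are shown to match only for near-linear space. We have not optimized the construction work, and we have not classified monoids that are not groups.
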